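\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\DD}{\mathcal{D}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\cL}{\overline{\mathcal{L}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cl}[1]{\langle #1\rangle}
\newcommand{\indep}{\perp\!\!\!\perp}
\DeclareMathOperator{\pa}{pa}

\begin{document}
\title[Completeness of Distributional Invariances]{Completeness of Distributional Invariances for Continuous Causal Models with Latent and Selection Variables}
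\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Causal discovery from general interventions tests conditional independences within experiments and invariances between them. We determine when these are the only constraints. We treat acyclic nonparametric models with arbitrary latent confounders and selection variables, whose observed variables are continuous with positive densities, up to closure in total variation. The finitely many experiments may be controlled or uncontrolled, with or without observational data. We first show that every such model is the product of a log-linear model for the ancestors of the selection variables and a selection-free model for the rest. This yields a factorization criterion that captures all polynomial equality constraints on histogram densities. We then prove that there are no inequality constraints if and only if a polynomial-time reduction breaks the graph into blocks on which the experimental design is acyclic in the sense of Vorob'ev. The interventional Markov property describes the model if and only if, in addition, a linear condition holds for the log-linear part. For uncontrolled interventions with observational data, this can be checked one experiment at a time, in polynomial time.
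\end{abstract}

\maketitle

\section{Introduction}

An experiment on a causal system changes the mechanisms of some variables and leaves the others alone. Methods that learn a causal graph from several experiments use this through two kinds of constraints: conditional independence (CI) relations within one experiment, and invariances of conditional distributions between two. Together these form the interventional Markov property.

For a fully observed DAG with observational data, this property loses nothing: positive densities satisfy it exactly when they arise from interventions on the DAG \cite{YKU18}. The property and its equivalence classes were extended to latent confounders by Kocaoglu et al.\ \cite{KJSB19} for controlled interventions, and by Solus \cite{S19} for uncontrolled ones. Solus showed that margins of interventional DAG models satisfy the property, and asked for a factorization that displays all invariances of controlled experiments. For graphs with selection variables, his results concern separation statements only.

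The converse question is left open. If a family of distributions has all the required independences and invariances, could the causal structure have produced it? If so, methods based on invariances use all the information there is for rejecting that structure. If not, they overlook some of it.

Most earlier work on this question concerns one discrete distribution and no selection. There the equality constraints are the nested Markov constraints \cite{TP02,RERS23,E18}. Henson, Lal and Pusey \cite{HLP14} gave a sufficient condition for CI relations to be the only constraints, and complete lists of constraints can be computed for some models \cite{SGES26}. Evans \cite{E23} proved that a discrete model has no inequality constraints exactly when it equals a DAG model, and left the continuous case open. That case is different, since an instrument cannot be tested when the treatment is continuous \cite{G21}. Selection is known to create log-linear constraints \cite{L98}, but its effect together with confounding is only partly understood \cite{AE18,CAWE25}.

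Here we answer the converse question for all acyclic structures with latent and selection variables and all finite experimental designs. The observed variables are continuous with positive densities, mechanisms are unrestricted, and models are taken up to closure in total variation. The answer depends on the design as well as on the graph. The same graph and targets can have only invariance constraints when the interventions are uncontrolled, and further equalities or inequalities when they are controlled.

We first remove selection. Theorem~\ref{thm:product} shows that the model is the product of an explicit log-linear model and an explicit selection-free model. This decides distributional equivalence when every observed variable is an ancestor of a selection variable (Corollary~\ref{cor:equiv}). With the results of \cite{E18,ER19}, it also gives all polynomial equality constraints on histogram densities, for every graph and design (Theorem~\ref{thm:equalities}). This is a factorization of the kind asked for in \cite{S19}. Our main result, Theorem~\ref{thm:main}, then shows that the Markov property can be incomplete for exactly three reasons: a Bell inequality between two confounded variables, a cyclic design in the sense of Vorob'ev \cite{V62}, or a log-linear identity caused by selection. Finally, we compare controlled and uncontrolled designs. Proofs omitted from the main text are in the appendix.

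\section{Interventional Settings with Latent and Selection Variables}
\label{sec:settings}

Let $V=[p]$ index the observed variables. They take values in $[0,1)$, which loses no generality for real variables after a coordinatewise transformation. Let $\Omega$ be a finite nonempty set of \emph{regimes}, one for each experiment. A \emph{setting} is a tuple $f=(f^r)_{r\in\Omega}$ of almost everywhere positive Lebesgue densities on $[0,1)^V$. Closures are taken in the space of settings with the $L^1$ topology.

\begin{definition}
A \emph{system} $\DD$ is a DAG on $V\sqcup L\sqcup S$, together with an equivalence relation $\sim_v$ on $\Omega$ for each $v\in V\cup S$. The \emph{latent} nodes $L$ are sources, the \emph{selection} nodes $S$ are sinks, and every node of $V\cup S$ has a latent parent, possibly a private one. The relations form the \emph{design}. We write $\pa(v)$ for the parents of $v$ in $V$.

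A \emph{realization} consists of independent variables $(\lambda_\ell)_{\ell\in L}$ in standard Borel spaces and measurable mechanisms
\[
X_v=g_v^r\big(X_{\pa(v)},(\lambda_\ell)_{\ell\to v}\big),\qquad\text{with } g_v^r=g_v^{r'}\text{ whenever } r\sim_v r'.
\]
Selection variables are binary, and the event $X_S=1$ that all of them equal $1$ must have positive probability in each regime. The \emph{model} $\LL(\DD)$ is the set of settings $f$ for which some realization has $f^r$ as the density of $X_V$ given $X_S=1$ in regime $r$, for every $r$. Its closure is $\cL(\DD)$.
\end{definition}

A multiset $\I$ of targets gives two designs with $\Omega=\I$. In the \emph{uncontrolled} design, distinct members $I,J$ satisfy $I\sim_vJ$ when $v\notin I\cup J$. In the \emph{controlled} design they do so when $v\notin I\triangle J$. Targets may contain selection nodes, and selection takes place after the intervention.

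The form of the DAG is a standard normalization \cite{E16,CAWE25}. A latent node that has parents, or is itself targeted, can hand its parents and its relation to its children. An edge out of a selection node can be replaced by the constant $1$. Neither step changes the model.

A set of nodes with a common latent parent is a \emph{face}. Two distinct nodes in a face are \emph{spouses}, and $N[v]$ consists of $v$ and its spouses. A set is \emph{connected} if it is connected under the spouse relation, and the components of a set are its \emph{districts}. In examples, $i\leftrightarrow j$ denotes a latent node with children $i$ and $j$. We allow a system with $S=\emptyset$ to have \emph{inputs}. These are observed nodes with no parents of any kind, which are independent and uniform in every regime. Its other observed nodes are \emph{random}, and its districts are those of the set of random nodes.

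\subsection{The interventional Markov property}
For $r,r'\in\Omega$, let $\DD^{r,r'}$ be $\DD$ with a new source $\omega$ pointing to every $v$ with $r\not\sim_vr'$.

\begin{definition}
\label{def:markov}
The set $\M(\DD)$ consists of the settings $f$ such that, for all disjoint $B,B',C\subseteq V$:
\begin{enumerate}[1.]
\item $X_B\indep X_{B'}\mid X_C$ in every $f^r$ if $C\cup S$ $d$-separates $B$ from $B'$ in $\DD$;
\item $f^r(x_B\mid x_C)=f^{r'}(x_B\mid x_C)$ if $C\cup S$ $d$-separates $B$ from $\omega$ in $\DD^{r,r'}$.
\end{enumerate}
The Markov property is \emph{complete} for $\DD$ if $\M(\DD)=\cL(\DD)$.
\end{definition}

Rejection probabilities are continuous in total variation. So under completeness, a test with level $\alpha$ on $\LL(\DD)$ has power at most $\alpha$ on all of $\M(\DD)$, whatever the sample sizes.

\begin{remark}
For $S=\emptyset$, Definition~\ref{def:markov} is the property of \cite{KJSB19} in the controlled case. It is that of \cite[Definition 7]{S19} in the uncontrolled case with $\emptyset\in\I$. We do not use the head and tail formulation of \cite[Definition 6]{S19}, which can be stronger. For the graph with $1\to2$ and $1\leftrightarrow2$ and the target $\{1\}$, it requires $f(x_2\mid x_1)$ to be invariant, although $\omega$ cannot be separated from $2$.
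\end{remark}

\subsection{Histograms, equalities and inequalities}
A setting is a \emph{histogram of resolution $n$} if its densities depend only on the first $n$ binary digits of each coordinate. In a \emph{finite realization}, the latent variables take finitely many values and each $v\in V$ outputs a word in $\{0,1\}^{n_v}$, for some $n_v$. An ancestor of a selection node may also output a symbol $\dagger$, which must have probability zero given $X_S=1$. Inputs are uniform words.

Extend each word by independent uniform digits, and represent $\dagger$ by the point $0$. This turns a finite realization into a realization. Let $\HH(\DD)\subseteq\LL(\DD)$ be the set of settings obtained in this way. Appending uniform digits to the words does not change the setting, so the $n_v$ can always be increased.

Let $\NN(\DD)$ consist, for all $n$, of the histogram settings of resolution $n$ that satisfy every polynomial equation in the cell values that holds for all members of $\HH(\DD)$ of resolution $n$. We call $\DD$ \emph{inequality-free} if $\NN(\DD)\subseteq\cL(\DD)$. Appendix~\ref{app:prelim} shows that
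\begin{equation}
\label{eq:inclusions}
\overline{\HH(\DD)}=\cL(\DD)\subseteq\M(\DD)\qquad\text{and}\qquad \HH(\DD)\subseteq\NN(\DD)\subseteq\M(\DD).
\end{equation}

\section{Factorization Criteria under Selection}
\label{sec:factorization}

Let $A\subseteq V$ be the set of observed ancestors of $S$, and let $O=V\setminus A$. Let $D_1,\dots,D_d$ be the districts of $A\cup S$. Put
\[
F_k=(D_k\cap V)\cup\pa(D_k)\subseteq A,
\]
and write $r\sim_{D_k}r'$ if $r\sim_vr'$ for all $v\in D_k$. We use the same notation for other sets of nodes. Let $\FF(\DD)$ be the set of settings on $[0,1)^A$ of the form
\begin{equation}
\label{eq:loglinear}
h^r(x_A)=c_r\prod_{k=1}^d\psi_k^r(x_{F_k}),\qquad \psi_k^r=\psi_k^{r'}\text{ whenever }r\sim_{D_k}r',
\end{equation}
with positive constants $c_r$ and positive measurable factors.

\begin{definition}
The \emph{outer system} $\GG$ of $\DD$ has inputs $A$, random nodes $O$ and no selection nodes. Start with the edges of $\DD$ into $O$. For each $k$, merge all latent parents of $D_k$ into one latent node. Give each child $v\in O$ of this node the additional parents $F_k$, and intersect $\sim_v$ with $\sim_{D_k}$.
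\end{definition}

Every setting splits as $f=hq$, where $h^r=f^r(x_A)$ and $q^r=f^r(x_O\mid x_A)$. We regard $q$ as a setting on $[0,1)^V$ in which $X_A$ is uniform.

\begin{theorem}
\label{thm:product}
Let $\DD$ be a system with outer system $\GG$, and let $f=hq$ be a setting of positive densities. Then
\[
f\in\cL(\DD)\quad\Longleftrightarrow\quad h\in\FF(\DD)\ \text{ and }\ q\in\cL(\GG).
\]
Likewise, $f\in\HH(\DD)$ if and only if $h$ is a histogram in $\FF(\DD)$ and $q\in\HH(\GG)$.
\end{theorem}

The main content is the implication from right to left. Upstream of a selection variable, all nested constraints and all inequalities disappear, and each district contributes an arbitrary factor. Lauritzen \cite{L98} showed that selection can generate hierarchical models. Theorem~\ref{thm:product} says that for continuous variables, up to closure, the model on $A$ is always of this type.

Let $U_k\subseteq\R^\Omega$ be the space of vectors that are constant on the classes of $\sim_{D_k}$. For nonempty $C\subseteq A$, set
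\[
U(C)=\sum_{k\,:\,C\subseteq F_k}U_k,
\]
where an empty sum is $0$. This space describes how an interaction among the variables in $C$ can vary across regimes.

\begin{corollary}
\label{cor:equiv}
Let $\DD$ and $\DD'$ be systems on the same $V$ and $\Omega$, in both of which every observed node is an ancestor of a selection node. Then $\cL(\DD)\subseteq\cL(\DD')$ if and only if $U_k\subseteq U'(F_k)$ for every nonempty $F_k$. Here $U_k,F_k$ belong to $\DD$ and $U'$ to $\DD'$. Hence inclusion and equality of these models are decidable in polynomial time.
\end{corollary}

\subsection{All equality constraints}
We recall the nested Markov property \cite{TP02,RERS23}. Consider a selection-free system with random nodes $O$ and a topological order $<$. Let $q$ be a positive density with uniform inputs. Starting from $(R,\Phi)=(O,q)$, repeat the following steps in any order:
\begin{enumerate}[1.]
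\item pass to a subset $R'\subseteq R$ with $\pa(R')\cap R\subseteq R'$, and integrate $x_{R\setminus R'}$ out of $\Phi$;
\item pass to a district $R'$ of $R$, and replace $\Phi$ by $\prod_{v\in R'}\Phi(x_v\mid x_{V\setminus R},\,x_{\{u\in R:u<v\}})$.
\end{enumerate}
The sets so obtained are \emph{reachable}. Fix one derivation for each of them, and let $\Phi_R(q)$ be the resulting density on $[0,1)^V$. The density $q$ is \emph{nested Markov} if every derivation of every reachable $R$ gives a function of $x_{R\cup\pa(R)}$ alone.

\begin{theorem}
\label{thm:equalities}
Let $\DD$ be a system with outer system $\GG$. A histogram setting $f=hq$ belongs to $\NN(\DD)$ if and only if
\begin{enumerate}[1.]
\item $h$ factorizes as in \eqref{eq:loglinear},
\item each $q^r$ is nested Markov for $\GG$, and
\item $\Phi_R(q^r)=\Phi_R(q^{r'})$ whenever $R$ is reachable and $r\sim_Rr'$ in $\GG$.
\end{enumerate}
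\end{theorem}

Thus, without selection, conditions on at most two regimes at a time account for all equality constraints, even for controlled interventions. Example~\ref{ex:selection} shows that this fails under selection.

\section{Completeness of the Interventional Markov Property}
\label{sec:completeness}

The following example shows that one intervention can destroy completeness.

\begin{example}
\label{ex:bell}
Without interventions, $1\to2\leftrightarrow3$ has the same model as $1\to2\leftarrow3$, so the Markov property is complete. Now take $\I=\{\emptyset,\{3\}\}$. Node $2$ sees $X_1$, node $3$ sees the regime, and neither sees the argument of the other. This is a Bell experiment, and the model obeys the inequality of \cite{CHSH69}. If we take $\I=\{\emptyset,\{2,3\}\}$ instead, then both nodes see the regime and the inequality disappears.
\end{example}

To detect such experiments in general, we simplify the outer system in two ways. For a nonempty connected set $B$ of random nodes, let $\cl{B}$ be the largest connected set containing $B$ in which every node has a directed path to $B$ inside the set. It exists because such sets are closed under unions. We abbreviate $\cl{\{v\}}$ to $\cl{v}$ and $\cl{\{a,b\}}$ to $\cl{a,b}$. A system is \emph{arid} if $\cl{v}=\{v\}$ for all random $v$ \cite{SER18}.

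\begin{definition}
The \emph{arid form} $\GG^\circ$ of a selection-free system $\GG$ has the same nodes as $\GG$. A random node $j$ receives the observed parents $\pa(\cl{j})\setminus\cl{j}$, all latent parents of $\cl{j}$, and the relation $\sim_{\cl{j}}$.
\end{definition}

\begin{definition}
A pair $(K,B)$ with $\emptyset\neq K\subsetneq B$ is \emph{removable} if $B$ is a face and there is a set $P$ such that
\begin{enumerate}[1.]
\item $N[a]=B$ and $\pa(a)=P$ for all $a\in K$, and
\item $P\subseteq\pa(u)$ and $\sim_u$ refines $\sim_K$, for all $u\in B\setminus K$.
\end{enumerate}
To \emph{remove} the pair, delete all edges from latent nodes into $K$, add one new latent node with children $K$, and add all edges from $K$ to $B\setminus K$.
\end{definition}

The first operation is a variant of the arid projection of \cite{SER18}. The second adapts to designs the rule of \cite{E16} for splitting a face. A \emph{block} is a district that is a face and whose nodes all have the same observed parents. A \emph{reduct} of $\DD$ is obtained from the arid form of its outer system by removing pairs in districts that are not blocks, in any order, for as long as possible. Each removal lowers the number of pairs of spouses, so a reduct is found in polynomial time.

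The \emph{design hypergraph} of a block $K$ has the edges
\[
e_r=\{(v,[r]_v):v\in K\},\qquad r\in\Omega,
\]
where $[r]_v$ is the class of $r$ under the relation of $v$ in the reduct. A hypergraph is \emph{acyclic} if its edges can be ordered so that each edge after the first meets the union of the earlier ones inside a single earlier edge. This can be tested in linear time \cite{TY84}.

The last ingredient concerns the selected part. Call $C\subseteq A$ a \emph{clique} if any two of its nodes lie in a common $F_k$. For $i\in A$, write $r\approx_ir'$ if $r\sim_{D_k}r'$ for all $k$ with $i\in F_k$. For a nonempty clique $C$, put
\[
W(C)=\{u\in\R^\Omega:\ u_r=u_{r'}\text{ whenever }r\approx_ir'\text{ for some }i\in C\}.
\]
Always $U(C)\subseteq W(C)$. The larger space describes the variation of an interaction that invariances permit.

\begin{theorem}
\label{thm:main}
Let $\DD$ be an acyclic system with latent and selection variables and a finite design, whose observed variables are continuous with positive densities as in Section~\ref{sec:settings}. Fix any reduct of $\DD$, and consider the conditions:
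\begin{enumerate}[label=\textup{(C\arabic*)}]
\item every district of the reduct is a block;
\item every block of the reduct has an acyclic design hypergraph;
\item $U(C)=W(C)$ for every nonempty clique $C\subseteq A$.
\end{enumerate}
Then:
\begin{enumerate}[1.]
\item $\DD$ is inequality-free if and only if \textup{(C1)} and \textup{(C2)} hold. In that case $\NN(\DD)=\HH(\DD)$.
\item $\M(\DD)=\cL(\DD)$ if and only if \textup{(C1)}, \textup{(C2)} and \textup{(C3)} hold.
\end{enumerate}
If any of the three conditions fails, then some histogram setting in $\M(\DD)$ has positive total variation distance from $\LL(\DD)$.
\end{theorem}

Part 1 gives a polynomial-time test. So does part 2 when $S=\emptyset$, because (C3) is then vacuous. In that case the Markov property is complete exactly when there are no inequalities.

For the graph with $1\to2$ and $1\leftrightarrow2$ and any number of interventions on node $1$, the reduct is a single block with an acyclic design hypergraph. Theorem~\ref{thm:main} then says that every setting lies in the closed model. This is a closure form of Gunsilius's theorem \cite{G21}, with the regime as the instrument. For one latent parent of all nodes, no other edges and no selection, the statement is essentially Vorob'ev's theorem \cite{V62}, which we use in the proof.

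\section{Comparing Controlled and Uncontrolled Designs}

Example~\ref{ex:bell} shows a failure of (C1). The other two conditions can also fail on their own.

\begin{example}
\label{ex:vorobev}
Consider $1\leftrightarrow2$ with $\I=\{\emptyset,\{1\},\{2\},\{1,2\}\}$. For the uncontrolled design, the Markov property is complete. For the controlled design, the design hypergraph is a four-cycle, so (C2) fails. It holds again if any one experiment is dropped.

Uncontrolled designs can be cyclic when there is no observational regime. If three nodes share a latent parent and there are no other edges, then (C2) fails for $\I=\{\{1\},\{2\},\{3\}\}$, and it holds once $\emptyset$ is added.
\end{example}

\begin{example}
\label{ex:selection}
Consider $1\to2\to s$ with a selection node $s$, no confounding, and $\I=\{\emptyset,\{1\},\{2\},\{1,2\}\}$. The sets $F_k$ are $\{1\}$, $\{1,2\}$ and $\{2\}$. For the uncontrolled design, (C3) holds. For the controlled design, $\dim U(\{1\})=3$ and $\dim W(\{1\})=4$. The constraint that the invariances miss is
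\[
f^{\emptyset}f^{\{1,2\}}\ \propto\ f^{\{1\}}f^{\{2\}}.
\]
This system is inequality-free, but its Markov property is not complete.
\end{example}

In these examples the failure involves several interventions at once. That cannot happen for the designs studied in \cite{S19}.

\begin{corollary}
Let the design be uncontrolled, with $\emptyset\in\I$. Then the Markov property is complete for $\I$ if and only if it is complete for $\{\emptyset,I\}$ for every $I\in\I$. This is decidable in polynomial time.
\end{corollary}

\begin{proof}
In each relation of the design, the classes that do not contain $\emptyset$ are singletons. The same holds for intersections of these relations. Hence $e_I\cap e_J\subseteq e_\emptyset$ for distinct members $I,J$, and listing $e_\emptyset$ first proves (C2).

Let $T_k=\{I\in\I:I\cap D_k\neq\emptyset\}$. For a clique $C$, the space $W(C)$ is spanned by the constants and the unit vectors indexed by $\bigcap_{i\in C}\bigcup_{F_k\ni i}T_k$. If some $F_k$ contains $C$, then $U(C)$ is spanned by the constants and the unit vectors indexed by $\bigcup_{F_k\supseteq C}T_k$. For each $I$, form the hypergraph with edges $F_k\cup\{\omega\}$ for $I\in T_k$ and $F_k$ otherwise. Then (C3) says that each of these hypergraphs is conformal, meaning that each of its cliques lies in an edge. This is a condition on one $I$ at a time. By Gilmore's criterion \cite[Chapter 1]{B89}, it holds exactly when, for any three edges, the nodes lying in at least two of them are contained in an edge. So it can be tested in polynomial time.

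Every step leading to a reduct for $\I$ is also a valid step for $\{\emptyset,I\}$. Hence (C1) for $\I$ implies (C1) for each $\{\emptyset,I\}$. If (C1) fails, then the reduct contains an obstruction, by Lemma~\ref{lem:combinatorial}. An obstruction involves the design at most through two regimes with $I\not\sim_aJ$ and $I\sim_bJ$. Then $I\sim_b\emptyset\sim_bJ$, and one of the two, say $I$, has $I\not\sim_a\emptyset$. So the obstruction persists for the design $\{\emptyset,I\}$. By Lemmas~\ref{lem:arid}, \ref{lem:removal}, \ref{lem:exit} and \ref{lem:bell}, the Markov property is not complete for that design.
\end{proof}

\section{Discussion}

For continuous variables with positive densities, and up to closure in total variation, we have determined when independences and invariances exhaust the content of an acyclic causal model with latent and selection variables. When they do not, Theorem~\ref{thm:equalities} supplies the missing equalities, and the proof of Theorem~\ref{thm:main} produces a setting that satisfies the Markov property and lies outside the closed model.

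The constructions use the fine digits of continuous variables and mechanisms that are not smooth. The results therefore do not extend as stated to fixed finite state spaces or to restricted classes of mechanisms. We decide whether inequalities exist, but we do not list them. We have also not determined the complexity of (C3) for general designs, where there can be exponentially many cliques. Models with feedback are a natural next case.

\appendix

\section{Preliminary Results on Realizations}
\label{app:prelim}

We often use the following \emph{continuity principle}. Suppose positive densities converge in $L^1$ to a positive density. Then every subsequence has a further subsequence along which all marginal densities converge almost everywhere, and hence so do their products and quotients. If these expressions and their limit are probability densities, the convergence is in $L^1$ by Scheff\'e's lemma. In particular, the maps $f\mapsto(h,q)$, $(h,q)\mapsto hq$ and $\Phi_R$ are continuous. On histograms of a fixed resolution they are rational maps.

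\begin{lemma}
\label{lem:dense}
For every system, $\HH(\DD)$ is dense in $\LL(\DD)$.
\end{lemma}

\begin{proof}
Take a realization of $f$, with latent variables encoded in $[0,1)$. Fix $n$ and $\varepsilon>0$. We choose word lengths $n_v\geq n$ in reverse topological order. Once $n_v$ is chosen, the first $n_v$ digits of $X_v$ form a measurable function, with finitely many values, of the arguments of $g_v^r$. The same is true of $X_v$ itself for $v\in S$. For each class of $\sim_v$, choose a function of finitely many digits of the arguments that agrees with this function outside an event of probability $\varepsilon$, in every regime of the class. Then take the word lengths of the parents large enough to include these digits.

In each regime, the resulting finite mechanisms reproduce all the words and $X_S$ outside an event of probability $|V\cup S|\varepsilon$. To ensure positivity, let each random observed node output a uniform word with probability $\varepsilon$, and let each selection node output $1$ with probability $\varepsilon$. We obtain a setting in $\HH(\DD)$ within $O(\varepsilon)$ of the cell averages of $f$. The constant depends only on $\DD$ and on the selection probabilities of the given realization. The cell averages tend to $f$ as $n\to\infty$, uniformly over all choices $n_v\geq n$.
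\end{proof}

By a \emph{statement} we mean a CI relation in one regime, or an equality $f^r(x_B\mid x_C)=f^{r'}(x_B\mid x_C)$.

\begin{lemma}
\label{lem:statements}
A statement is required by Definition~\ref{def:markov} if and only if it holds throughout $\HH(\DD)$.
\end{lemma}

\begin{proof}
We treat invariances; CI relations are handled in the same way without $\omega$. Given a finite realization, let $\omega$ be a fair coin that chooses between $r$ and $r'$. The joint law is Markov to $\DD^{r,r'}$, so $d$-separation implies the invariance.

Suppose $d$-separation fails. There is a positive binary distribution faithful to $\DD^{r,r'}$ \cite{M95}. In it, $X_B$ depends on $\omega$ given $X_C$ and some value of $X_S$, which we relabel as $1$. In regime $t$, let a child $v$ of $\omega$ use its kernel for $\omega=0$ if $t\sim_vr$, and its kernel for $\omega=1$ otherwise. The other nodes use one kernel throughout. Storing the noise of each kernel in a latent parent gives a finite realization that violates the statement.
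\end{proof}

Statements are preserved under limits, by the continuity principle, and on histograms they are polynomial equations. With Lemmas~\ref{lem:dense} and \ref{lem:statements}, this proves \eqref{eq:inclusions}.

For a selection-free system $\GG$ and a set $R$ of random nodes, let $\GG[R]$ be the system in which all nodes of $V\setminus R$ are made inputs. A finite realization of $q\in\HH(\GG)$ induces a finite realization of $\GG[R]$ with the same mechanisms on $R$. Write $q_R^r$ for its densities.

\begin{lemma}[\cite{TP02}]
\label{lem:tian}
If $R$ is reachable, then $q_R^r=\Phi_R(q^r)$. Every set $\cl{B}$ is reachable.
\end{lemma}

\begin{proof}
Up to a constant, $q_R^r(x)$ equals
\[
Q^r[R](x)=\mathbb{P}\big(g_v^r(x_{\pa(v)},\lambda)=x_v\text{ for all }v\in R\big).
\]
Summing $Q^r[R]$ over a node with no child in $R$ deletes that node from $R$. Also, $Q^r$ is multiplicative over districts, since they have disjoint sets of latent parents. The first fact gives step 1 in the definition of $\Phi_R$. Both facts, applied to the initial segments of $R$, give step 2. Finally, $\cl{B}$ is reached by alternately keeping the ancestors of $B$ and the district of $B$.
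\end{proof}

\section{Lemmata and Proofs for Section~\ref{sec:factorization}}

For a setting $h$ on $[0,1)^A$, a set $C\subseteq A$ and points $x,z$, define $\theta_C(x,z)\in\R^\Omega$ by
\[
\theta_C^r(x,z)=\sum_{B\subseteq C}(-1)^{|C\setminus B|}\log h^r(x_B,z_{A\setminus B}).
\]

\begin{lemma}
\label{lem:mobius}
We have $h\in\FF(\DD)$ if and only if $\theta_C(x,z)\in U(C)$ almost everywhere for all nonempty $C$. A histogram in $\FF(\DD)$ has factors of the same resolution. The set $\FF(\DD)$ is closed, and its histograms are dense in it. Among the histogram settings of one resolution, it is defined by polynomial equations.
\end{lemma}

\begin{proof}
In \eqref{eq:loglinear}, the constant and the factors with $C\not\subseteq F_k$ cancel from $\theta_C$, and each remaining factor contributes a vector of $U_k$. Conversely, fix $z$ such that the conditions hold for almost all $x$. M\"obius inversion gives $\log h^r(x)=\sum_C\theta_C^r(x,z)$, where the term of $C$ depends only on $x_C$. Split each term with $C\neq\emptyset$ by a fixed linear right inverse of $\bigoplus_{F_k\supseteq C}U_k\to U(C)$. Collecting the parts that belong to each $k$ gives \eqref{eq:loglinear}, and preserves the resolution of a histogram.

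The conditions on $\theta_C$ pass to almost everywhere limits, so $\FF(\DD)$ is closed. The spaces $U(C)$ are defined by integer linear equations, so on histograms the conditions are binomial equations. For density, truncate the factors from above, replace the bounded factors by their cell averages, and renormalize. Monotone and bounded convergence apply to the first two steps.
\end{proof}

Let $b_i$ be the first binary digit of $x_i$. For $C\neq\emptyset$ and $u\in\R^\Omega$, define the setting
\begin{equation}
\label{eq:hCu}
h_{C,u}^r\ \propto\ \exp\Big(u_r\prod_{i\in C}b_i\Big).
\end{equation}
It has $\theta_C=u$ on a set of positive measure, and it has the form \eqref{eq:loglinear} if $u\in U(C)$. Thus $h_{C,u}\in\FF(\DD)$ if and only if $u\in U(C)$.

\subsection{Proof of Theorem~\ref{thm:product}}
It suffices to prove the statement about $\HH$. The statement about closures then follows from Lemmas~\ref{lem:dense} and \ref{lem:mobius} and the continuity principle. Let $\Lambda_k$ be the family of latent parents of $D_k$. These families are disjoint.

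Take a finite realization of $f$. Put $x_S=1$ and define
\[
\psi_k^r(x_{F_k})=\mathbb{P}\big(g_v^r(x_{\pa(v)},\lambda)=x_v\text{ for all }v\in D_k\big).
\]
The event in this formula depends only on $\Lambda_k$, and the intersection of these events over $k$ is $\{X_A=x_A,X_S=1\}$. This gives \eqref{eq:loglinear}, and the factors are positive because $h$ is.

Given $X_A=x_A$ and $X_S=1$, the families $\Lambda_k$ and the remaining latent variables are still independent. The conditional law of $\Lambda_k$ depends only on $x_{F_k}$ and on the $\sim_{D_k}$-class of $r$. In $\GG$, let the $k$th merged latent variable be a table with one draw from this law for every value of $x_{F_k}$ and every class. Its children know both indices. They can therefore look up the appropriate entry and apply their old mechanisms. Hence $q\in\HH(\GG)$.

Conversely, take histogram factors $\psi_k^r$, scaled to be at most $1$, and a finite realization of $q\in\HH(\GG)$. Choose the word lengths on $A$ large enough for both. Let $\pi_k$ be the law of the $k$th merged latent variable. We build a finite realization of $\DD$.

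Each node of $A$ draws an independent uniform word, its \emph{proposal}. Each latent variable in $\Lambda_k$ carries an independent uniform \emph{guess} $(y,\kappa,u)$. Here $y$ is a tuple of words on $F_k$, $\kappa$ is a class of $\sim_{D_k}$, and $u$ is a value of the $k$th merged variable. In regime $r$, a node $v\in D_k$ \emph{objects} unless all of the following hold:
\begin{enumerate}[(a)]
\item the guesses of its latent parents coincide;
\item $y$ agrees with the outputs of $\pa(v)$, and with the proposal of $v$ if $v\in A$;
\item $\kappa\subseteq[r]_v$.
\end{enumerate}
One chosen node of $D_k$ also objects, independently, with probability $1-\psi_k^\kappa(y)\pi_k(u)$. A node of $A$ outputs $\dagger$ if it objects, and its proposal otherwise. A selection node outputs $0$ if it objects, and $1$ otherwise. These mechanisms respect the design.

By (b), the children in $A\cup S$ of an objecting node also object. Since every node of $A$ is an ancestor of $S$, the event $X_S=1$ occurs exactly when no node objects. As $D_k$ is connected, all guesses in $\Lambda_k$ are then equal to one triple $(y,\kappa,u_k)$, with $y=x_{F_k}$ and $\kappa$ the class of $r$. The probability of selection with given values $x_A$ and $u_1,\dots,u_d$ is a constant times
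\[
\prod_k\psi_k^r(x_{F_k})\,\pi_k(u_k).
\]
So after selection, $X_A$ has law $h^r$, and the $u_k$ have laws $\pi_k$ and are independent of $X_A$ and of each other. A node of $O$ with a parent in $\Lambda_k$ reads $x_{F_k}$, the class and $u_k$ from that parent. It thus has all arguments of its mechanism in $\GG$, and applies that mechanism. Its output on runs that are not selected is arbitrary. Hence $hq\in\HH(\DD)$. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:equiv}}
By Theorem~\ref{thm:product}, the closed models are $\FF(\DD)$ and $\FF(\DD')$. If the first is contained in the second, then the settings $h_{F_k,u}$ with $u\in U_k$ show that $U_k\subseteq U'(F_k)$. Conversely, $U'(F_k)\subseteq U'(C)$ whenever $C\subseteq F_k$. So the stated inclusions give $U(C)\subseteq U'(C)$ for all nonempty $C$, and Lemma~\ref{lem:mobius} applies. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:equalities}}
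The three conditions hold on $\HH(\DD)$ by Theorem~\ref{thm:product} and Lemma~\ref{lem:tian}. At each resolution they are rational equations, so they hold on $\NN(\DD)$.

For the converse we use two known results on graphs with finite state spaces, in which inputs are treated as conditioning variables.
\begin{enumerate}[(a)]
\item The positive nested Markov kernels are the bijective image of an open set under a polynomial map $\Psi$ \cite{ER19}. Its argument $\eta=(\eta_R)_R$ is indexed by the connected reachable sets. The array $\eta_R$ lists conditional probabilities, under $\Phi_R$, of $R\setminus\pa(R)$ given $\pa(R)$. The inputs enter the formula for $\Psi$ only as conditioning values in these arrays.
\item The kernels realized with latent variables form a subset of full dimension, and so are Zariski dense in the nested model \cite{E18}. Finite latent variables suffice \cite{RGW18}.
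\end{enumerate}
Let $f=hq$ have resolution $n$ and satisfy the three conditions. Give each node of $V$ the state space $\{0,1\}^n$. Let $\eta^r$ be the parameter of $q^r$, and $\bar\eta$ that of the uniform kernel.

Add to $\GG$ a new input $\varphi_v\to v$ for each random node $v$, whose states are the classes of $\sim_v$. Put $\varphi(r)=([r]_v)_v$. The connected reachable sets are unchanged, and $\eta_R$ gains the conditioning variables $\varphi_R$. Define $\eta_R(\varphi_R)=\eta_R^r$ if $\varphi_R=\varphi(r)_R$ for some $r$, and $\eta_R(\varphi_R)=\bar\eta_R$ otherwise. This is well defined by condition 3.

Consider the polynomial curve $t\mapsto\Psi((1-t)\bar\eta+t\eta)$ for the enlarged graph. By (a), it lies in the nested model for small $t$. By (b), the whole curve lies in the Zariski closure of the realizable kernels. Restricting $\varphi$ to the values $\varphi(r)$ is a linear map. It sends positive realizable kernels into $\HH(\GG)$, and it sends the point $t=1$ to $q$. Multiplication by $h$ is also linear, and it sends $\HH(\GG)$ into $\HH(\DD)$ by Theorem~\ref{thm:product}. Both maps produce settings of resolution $n$. Hence $f\in\NN(\DD)$. \hfill$\square$

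\section{Lemmata and Proofs for Section~\ref{sec:completeness}}

\subsection{The reductions preserve the model}
The masking construction in the next proof is due to Evans \cite{E21}, who used it to make two variables equal and independent of all others. We run it at all nodes at once and hide the messages in trailing digits.

\begin{lemma}
\label{lem:arid}
The system $\GG^\circ$ is arid, and $\HH(\GG^\circ)=\HH(\GG)$.
\end{lemma}

\begin{proof}
All sets $\cl{v}$ in this proof refer to $\GG$. The new observed parents of $j$ are proper ancestors of $j$ in $\GG$, so $\GG^\circ$ is acyclic. Let $R\ni j$ be connected in $\GG^\circ$, with directed paths to $j$ inside $R$. Then $\bigcup_{v\in R}\cl{v}$ has the same two properties in $\GG$, so $R\subseteq\cl{j}$. The parents of $j$ in $\GG^\circ$ lie outside $\cl{j}$. Hence $R=\{j\}$, and $\GG^\circ$ is arid.

Substituting the mechanisms of $\cl{j}$ into that of $j$ shows $\HH(\GG)\subseteq\HH(\GG^\circ)$. For the converse, take a finite realization of $\GG^\circ$ with outputs $Y_v$. The \emph{record} of $v$ consists of $Y_{\pa(v)}$, the latent parents of $v$ and $[r]_v$, all taken in $\GG$. Encode it as $\rho_v\in\mathbb{F}_2^N$, using disjoint coordinates for different $v$. Then $Y_j$ is a function of $\sum_{v\in\cl{j}}\rho_v$.

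For each $j$, choose a spanning tree of the spouse relation on $\cl{j}$. Give each tree edge a fresh uniform key in $\mathbb{F}_2^N$, stored in a common latent parent of its ends. Let $m_{j,v}$ be the sum of the keys at $v$. Then $\sum_{v\in\cl{j}}m_{j,v}=0$, and the $m_{j,v}$ with $v\neq j$ are independent and uniform. For each $v\in\cl{j}\setminus\{j\}$, choose a child $c_j(v)\in\cl{j}$. For $v\in\cl{j}$, define
\[
M_{j,v}=\rho_v+m_{j,v}+\sum_{u\,:\,c_j(u)=v}M_{j,u}.
\]
Then $M_{j,j}=\sum_{v\in\cl{j}}\rho_v$. In $\GG$, let $v$ output $Y_v$ followed by all of its $M_{j,v}$ with $j\neq v$. By induction in topological order, $v$ can compute this output.

Given the inputs and the original latent variables, the appended words are an invertible triangular transformation of independent uniform masks. They are therefore jointly uniform and independent of $Y$, so the setting is unchanged.
\end{proof}

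\begin{lemma}
\label{lem:removal}
Let $\GG'$ arise from an arid system $\GG$ by removing a pair $(K,B)$. Then $\GG'$ is an arid system, and $\HH(\GG')=\HH(\GG)$.
\end{lemma}

\begin{proof}
A new directed cycle would contain an old path from some $u\in B\setminus K$ to $K$, and hence to $P$. Since $P\subseteq\pa(u)$, this is impossible. A connected set of $\GG'$ is connected in $\GG$. It is contained in $K$ or disjoint from $K$, so it contains no new edge. Thus $\GG'$ is arid.

Given a finite realization of $\GG'$, store the latent variable of $K$ in a latent parent of $B$. Each $u\in B\setminus K$ then knows this variable, $X_P$ and the $\sim_K$-class of the regime, so it can recompute $X_K$. This gives $\HH(\GG')\subseteq\HH(\GG)$.

Given a finite realization of $\GG$, let $\Lambda$ be the family of latent parents of $K$, with law $\pi$. All their children lie in $B$. In the formula for $Q^r[O]$, substitute
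\[
\pi(\Lambda)\prod_{a\in K}\mathbf{1}[g_a^r(x_P,\Lambda)=x_a]=Q^r[K](x)\,\pi^r(\Lambda\mid x_K,x_P).
\]
The conditional law on the right depends on $r$ only through its $\sim_K$-class, and it is arbitrary where $Q^r[K](x)=0$. In $\GG'$, let $K$ use an independent copy of $\Lambda$. Let a latent parent of $B\setminus K$ hold a table of draws from the conditional laws. The nodes of $B\setminus K$ use the entry indexed by $x_K$, $x_P$ and the class in place of $\Lambda$. By the displayed identity, the setting is unchanged.
\end{proof}

\subsection{Obstructions}
In this subsection the system is arid and selection-free, with a topological order $<$. Aridity means the following:
\begin{equation}
\tag{$*$}
\text{a connected set $R\ni w$ whose nodes all have directed paths to $w$ inside $R$ equals $\{w\}$.}
\end{equation}
In particular, there is no directed edge between spouses.

A \emph{root} is a random node with no parent in its own district. For a root $a$, let $m(a)$ be the first spouse of $a$ that fails to be a spouse of some earlier spouse of $a$. Put $m(a)=\infty$ if there is none. So the spouses of $a$ before $m(a)$ are pairwise spouses. Two spouses $a,b$ are \emph{tight} if $\cl{a,b}=\{a,b\}$. Two roots that are spouses are always tight.

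\begin{lemma}
\label{lem:root}
Let $a$ be a root, let $w\leq m(a)$ be a spouse of $a$, and put $R=\cl{a,w}$. Then neither $a$ nor $w$ has a child in $R$, and the district of $w$ in $R\setminus\{a\}$ contains no other spouse of $a$. If $w<m(a)$, then $a$ and $w$ are tight.
\end{lemma}

\begin{proof}
Since $a$ has no parent in $R$, every node of $R\setminus\{a\}$ has a directed path to $w$ inside $R\setminus\{a\}$. So $w$ has no child in $R$. A child of $a$ in $R$ would contradict $(*)$.

Every district of $R\setminus\{a\}$ contains a spouse of $a$. Such spouses other than $w$ precede $w$, so they are pairwise spouses and lie in one district. If this district differs from that of $w$, then $w=m(a)$ and the claims hold. If it is the district of $w$, or if there are no such spouses, then $R\setminus\{a\}$ is connected. In that case it equals $\{w\}$ by $(*)$.
\end{proof}

\begin{definition}
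Let $a,b$ be tight. A \emph{handle of $a$ against $b$} is one of the following:
\begin{enumerate}[label=(H\arabic*)]
\item a node $y\in\pa(a)\setminus\pa(b)$;
\item if $a$ is a root, a spouse $w\leq m(a)$ of $a$ with $w\notin N[b]$;
\item if $a$ is a root, a face $B\ni a$ such that $B\cup\{b\}$ is not a face and $a$ is tight with every other node of $B$;
\item two regimes with $r\not\sim_ar'$ and $r\sim_br'$.
\end{enumerate}
An \emph{obstruction} is a tight pair with a handle in each direction, not both of type (H4).
\end{definition}

\begin{lemma}
\label{lem:combinatorial}
If an arid system has no obstruction, then every district is a block or contains a removable pair.
\end{lemma}

\begin{proof}
We work inside one district. It has a root, namely its first node. Note that if a root is tight with a non-root, then the non-root has an (H1) handle against the root, namely a parent in the district.

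\emph{Step 1: some root $s$ has $m(s)=\infty$.} Choose a root $s$ with $m(s)$ as late as possible, and suppose $w=m(s)$ is finite. Let $u<w$ be a spouse of $s$ that is not a spouse of $w$. By Lemma~\ref{lem:root}, $s$ and $u$ are tight, and $w$ is an (H2) handle of $s$ against $u$. Since there is no obstruction, $u$ is a root. Then $m(u)\leq w$, and $m(u)\neq w$ because $w\notin N[u]$. So $u$ has two spouses $c<m(u)<w$ that are not spouses of each other. They cannot both lie in $N[s]$, since both precede $m(s)$. One of them is therefore an (H2) handle of $u$ against $s$, which is a contradiction.

\emph{Step 2: for this root, $N[s]$ is a face.} The nodes of $N[s]$ are pairwise spouses, and $s$ is tight with each of the others. Let $B_0$ be the set of roots in $N[s]$. Suppose $B_0$ is not a face. Take a minimal non-face $M\subseteq B_0$ and distinct $a,b\in M$. Then $M\setminus\{b\}$ and $M\setminus\{a\}$ are (H3) handles that form an obstruction. So $B_0$ is a face. Let $B$ be a maximal face containing $B_0$. If there is a node $b\in N[s]\setminus B$, then $B$ is an (H3) handle of $s$ against the non-root $b$, which again gives an obstruction. Hence $N[s]=B$.

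\emph{Step 3.} Among the roots $s$ for which $N[s]$ is a face, choose one with $\pa(s)$ minimal under inclusion. Put
\[
B=N[s],\qquad P=\pa(s),\qquad K=\{a\in B:N[a]=B,\ \pa(a)=P\}.
\]
If $K=B$, then the district equals $B$ and is a block. Otherwise let $a\in K$ and $u\in B\setminus K$. The node $a$ is a root with $m(a)=\infty$, so $a$ and $u$ are tight.

We claim that $u$ has a handle of type (H1) or (H2) against $a$. This is clear if $\pa(u)\not\subseteq P$. If $\pa(u)\subseteq P$, then $u$ is a root. Moreover $N[u]\supsetneq B$, since $N[u]=B$ and the minimality of $P$ would put $u$ in $K$. If $m(u)=\infty$, then any node of $N[u]\setminus B$ is an (H2) handle. If $m(u)$ is finite, then $m(u)$ and some earlier spouse of $u$ are not spouses. One of these two lies outside the face $B$ and is an (H2) handle.

It follows that $a$ has no handle against $u$. The absence of (H1) gives $P\subseteq\pa(u)$, and the absence of (H4) shows that $\sim_u$ refines $\sim_a$. Thus $(K,B)$ is removable.
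\end{proof}

\subsection{Inequalities}
An \emph{exit line} of a selection-free system $\GG$ is an affine family $(q_t)_{0\leq t<1}$ of histogram settings of one resolution, such that $q_t\in\HH(\GG)$ for all small $t$ and $q_t\notin\cL(\GG)$ for some $t$. By Lemma~\ref{lem:dense}, this notion depends only on the set $\HH(\GG)$.

\begin{lemma}
\label{lem:exit}
If the outer system of $\DD$ has an exit line, then $\NN(\DD)\not\subseteq\cL(\DD)$.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:product} with $h=1$. It gives $q_t\in\HH(\DD)$ for small $t$, so $q_t\in\NN(\DD)$ for all $t\in[0,1)$. It also shows that $q_t\notin\cL(\DD)$ whenever $q_t\notin\cL(\GG)$.
\end{proof}

The next proof uses an idea of Fritz \cite{F12}, also used in \cite{E23}: a third party that copies a variable certifies that this variable is a free choice in a Bell experiment. Here the certificate must withstand hidden messages like those of Lemma~\ref{lem:arid}. This is the purpose of Lemma~\ref{lem:root}.

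\begin{lemma}
\label{lem:bell}
An arid system $\GG$ with an obstruction has an exit line.
\end{lemma}

\begin{proof}
Let $a,b$ be the tight pair, named so that the handle of $b$ is not of type (H4). Write $(\xi_v,\eta_v,\zeta_v)$ for the first three digits of $x_v$. All arithmetic on digits is modulo $2$.

\emph{The line.} Define a bit $\sigma_a$ and a set $B_a$ of \emph{witnesses} according to the handle of $a$:
\[
\begin{array}{c|cccc}
&\text{(H1)}&\text{(H2)}&\text{(H3)}&\text{(H4)}\\ \hline
\sigma_a&\xi_y&\xi_a&\xi_a&\mathbf{1}[\text{regime}\sim_ar]\\
B_a&\emptyset&\{w\}&B\setminus\{a\}&\emptyset
\end{array}
\]
Define $\sigma_b$ and $B_b$ in the same way from the handle of $b$, with $\eta$ in place of $\xi$. Put $\delta=(20p)^{-2}$ and
\[
q_t=\big(1+t(-1)^{\zeta_a+\zeta_b+\sigma_a\sigma_b}\big)
\prod_{w\in B_a}\big(1+(1-2\delta)(-1)^{\xi_a+\xi_w}\big)
\prod_{w\in B_b}\big(1+(1-2\delta)(-1)^{\eta_b+\eta_w}\big).
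\]

\emph{Realization for $t\leq1/2$.} A latent parent of the face $B_a\cup\{a\}$ supplies the uniform bit $\xi_a$, and each witness copies it with an independent error of probability $\delta$. The same is done for $\eta_b$. A latent parent of $\{a,b\}$ supplies uniform bits $\alpha,\beta,\gamma$, and we set
\[
\zeta_a=\sigma_a\beta+\alpha\beta+\gamma,\qquad \zeta_b=\alpha\sigma_b+\gamma.
\]
All other digits are independent and uniform. Then $\zeta_a+\zeta_b+\sigma_a\sigma_b=(\sigma_a+\alpha)(\sigma_b+\beta)$, which vanishes with probability $3/4$ for all values of $\sigma_a,\sigma_b$. This realizes $q_{1/2}$. Flipping $\zeta_a$ at random realizes $q_t$ for $0\leq t\leq 1/2$.

For these $t$, Lemma~\ref{lem:tian} and the realization give the following in every regime.
\begin{enumerate}[label=(P\arabic*)]
\item Under $\Phi_{\{a,b\}}(q_t)$, the event $\zeta_a+\zeta_b=\sigma_a\sigma_b$ has probability $(1+t)/2$.
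\item Let $w\in B_a$ and $R=\cl{a,w}$. Under $\Phi_R(q_t)$, the event $\xi_a\neq\xi_w$ has probability $\delta$, and $\xi_a$ is uniform and independent of $X_{V\setminus R}$.
\item In case (H2), under the same density, $\xi_w$ is uniform and independent of $X_{V\setminus\{a,w\}}$.
\end{enumerate}
The analogues of (P2) and (P3) hold for $b$. All of these are identities between rational functions of $t$, so they hold for every $t\in[0,1)$.

\emph{The point $q_{3/4}$ is outside the closure.} Suppose that a sequence in $\HH(\GG)$ converges to $q_{3/4}$. By Lemma~\ref{lem:tian} and the continuity principle, the induced laws of the systems $\GG[R]$ satisfy (P1)--(P3) for $t=3/4$, up to $o(1)$ in total variation.

Consider one finite realization in the sequence, with all $n_v\geq3$. Let $Z=(Z_v)_{v\in V}$ be independent uniform words, independent of $\lambda$, and use them as the inputs of every $\GG[R]$. Fix a regime $r$, namely the one in the handle in case (H4), and put $Y_v=g_v^r(Z_{\pa(v)},\lambda)$. In case (H4) only, let a fair coin decide whether $a$ uses regime $r$ or $r'$; the mechanism of $b$ is the same in both. For a tight pair $\{u,v\}$, the outputs of $\GG[\{u,v\}]$ are $Y_u$ and $Y_v$. A root $u$ outputs $Y_u$ in $\GG[R]$ for every connected $R\ni u$.

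We read $\sigma_a,\zeta_a,\sigma_b,\zeta_b$ from $\GG[\{a,b\}]$. Let $\Lambda$ be the family of common latent parents of $a$ and $b$, and put $\Gamma=(\Lambda,Z_{\pa(a)\cap\pa(b)})$. Given $\Gamma$, the pairs $(\sigma_a,\zeta_a)$ and $(\sigma_b,\zeta_b)$ are independent. We claim that
\begin{equation}
\label{eq:bias}
\epsilon_a:=\big\|\E[(-1)^{\sigma_a}\mid\Gamma]\big\|_1\leq2p\sqrt\delta+o(1),
\end{equation}
and likewise for $\epsilon_b$. In cases (H1) and (H4), we have $\epsilon_a=0$.

In case (H2), work in $\GG[R]$ with $R=\cl{a,w}$, and let $C$ be the district of $w$ in $R\setminus\{a\}$. The children of $\Lambda$ lie in $N[a]\cap N[b]$, which is disjoint from $C$ by Lemma~\ref{lem:root}. By the same lemma, $a$ and $w$ have no children in $R$. So the joint mass function of $\Lambda$ and $X_{V\setminus\{a\}}$ is the product of $Q^r[C](x)$ and a function that does not involve $x_w$. Hence
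\[
X_w\indep\Lambda\mid X_{V\setminus\{a,w\}}.
\]
Since $\pa(a)$ is disjoint from $R$, the variable $\Gamma$ is a function of $(\Lambda,X_{V\setminus\{a,w\}})$. Now (P3) gives $\|\E[(-1)^{\xi_w}\mid\Gamma]\|_1=o(1)$, and (P2) gives $\epsilon_a\leq2\delta+o(1)$.

In case (H3), put $\chi=(-1)^{\sigma_a}$. For $w\in B$, let $E_w$ denote conditional expectation given $Z$ and the latent parents of $w$. Then $E_a\chi=\chi$. For $w\neq a$, tightness and (P2) show that the first digits of $Y_a$ and $Y_w$ differ with probability $\delta+o(1)$. Hence $\|\chi-E_w\chi\|_2\leq2\sqrt\delta+o(1)$.

The $E_w$ are commuting contractions. Their product is conditional expectation given $Z$ and the family $\Lambda_B$ of common latent parents of $B$. So $\chi'=\E[\chi\mid\Lambda_B,Z]$ satisfies $\|\chi-\chi'\|_2\leq2p\sqrt\delta+o(1)$. The families $\Lambda_B$ and $\Lambda$ are disjoint, because $B\cup\{b\}$ is not a face. Therefore
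\[
\E[\chi'\mid\Lambda,Z]=\E[\chi\mid Z]=\E[\chi\mid Z_{\pa(a)}],
\]
which has $L^1$ norm $o(1)$ by (P2). This proves \eqref{eq:bias}.

Finally, condition on $\Gamma$. If $\sigma_a$ and $\sigma_b$ were uniform, then the event $\zeta_a+\zeta_b=\sigma_a\sigma_b$ would have probability at most $3/4$ \cite{CHSH69}. Indeed, the four equations $\zeta_a(i)+\zeta_b(j)=ij$ sum to $0=1$. Making the two bits uniform changes their joint law by at most $(\epsilon_a+\epsilon_b)/2$ in total variation, on average over $\Gamma$. With (P1), this gives
\[
\tfrac78\leq\tfrac34+2p\sqrt\delta+o(1)=\tfrac34+\tfrac1{10}+o(1),
\]
which is a contradiction.
\end{proof}

\begin{lemma}
\label{lem:vorobev}
A selection-free system $\GG$ with a block $K$ whose design hypergraph is not acyclic has an exit line.
\end{lemma}

\begin{proof}
We use Vorob'ev's theorem \cite{V62} (see also \cite{AK20}). It states that a hypergraph that is not acyclic carries distributions $\mu_e$ on its edges, with finite state spaces, which agree on all pairwise intersections and are not the marginals of one joint distribution. We may take all state spaces to be $\{0,1\}^n$. Regard $\mu_{e_r}$ as a histogram density in $x_K$, and put $q_t^r=1-t+t\mu_{e_r}$.

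The $\mu_e$ do have a signed joint extension $\nu$. Indeed, they consistently prescribe the Fourier coefficients supported inside an edge, and we set the other coefficients to zero. For small $t$, the mixture of $\nu$ with the uniform law, with weight $t$ on $\nu$, is nonnegative. Store a draw from it in a latent parent of $K$, and let $v\in K$ output the coordinate $(v,[r]_v)$ in regime $r$. Let all other nodes be uniform. This shows $q_t\in\HH(\GG)$.

In any finite realization, the outputs of $\GG[K]$ in all regimes are defined on one probability space, and the output of $v$ depends on $r$ only through $[r]_v$. So the laws of their first $n$ digits have a joint extension. The families with a joint extension form a compact set. Since $\Phi_K$ is continuous and $\Phi_K(q_t^r)=q_t^r$, it follows that $q_t\notin\cL(\GG)$ for $t$ close to $1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
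Let $\GG$ be the outer system and $\GG^*$ the reduct. By Lemmas~\ref{lem:arid} and \ref{lem:removal}, $\GG^*$ is arid and $\HH(\GG^*)=\HH(\GG)$. By Lemma~\ref{lem:dense}, also $\cL(\GG^*)=\cL(\GG)$.

\emph{Necessity of \textup{(C1)} and \textup{(C2)}.} If (C1) fails, then some district of $\GG^*$ is not a block and contains no removable pair. Lemmas~\ref{lem:combinatorial} and \ref{lem:bell} then give an exit line. If (C2) fails, Lemma~\ref{lem:vorobev} gives one. In both cases, Lemma~\ref{lem:exit} gives a histogram in $\NN(\DD)\subseteq\M(\DD)$ that is not in $\cL(\DD)$.

\emph{Necessity of \textup{(C3)}.} Let $C$ be a clique and $u\in W(C)\setminus U(C)$. We extend the settings \eqref{eq:hCu} to $V$ by making $X_O$ independent and uniform. By Theorem~\ref{thm:product}, the histogram $f=h_{C,u}$ is not in $\cL(\DD)$. We show that every statement violated by $f$ is also violated by a member of $\HH(\DD)$. By Lemma~\ref{lem:statements}, this gives $f\in\M(\DD)$.

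The variables outside $C$ are uniform and independent of all others. So a relation $X_B\indep X_{B'}\mid X_T$ can fail for $f$ only if there are nodes $i\in B\cap C$ and $j\in B'\cap C$. These lie in a common $F_k$. Hence $h_{\{i,j\},\mathbf{1}}\in\HH(\DD)$, and this setting violates the same relation.

An equality $f^r(x_B\mid x_T)=f^{r'}(x_B\mid x_T)$ can fail only if $u_r\neq u_{r'}$ and there is a node $i\in B\cap C$. Since $u\in W(C)$, we then have $r\not\approx_ir'$. So for some $k$ with $i\in F_k$, there is a vector $u'\in U_k$ with $u'_r\neq u'_{r'}$. The setting $h_{\{i\},u'}\in\HH(\DD)$ violates the same equality.

\emph{The outer factor under \textup{(C1)} and \textup{(C2)}.} Let $f=hq\in\M(\DD)$. We show that $q\in\cL(\GG)$, and that $q\in\HH(\GG)$ if $f$ is a histogram. Parents and relations now refer to $\GG^*$.

The nodes of a block have the same parents. So a directed cycle of blocks would give a directed cycle of nodes, and the blocks can be ordered topologically. By Theorem~\ref{thm:product}, the following statements hold throughout $\HH(\DD)$ for each block $K$:
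\begin{enumerate}[(a)]
\item given $X_{\pa(K)}$, the vector $X_K$ is independent of the remaining variables in $A$ and in the earlier blocks;
\item the law of $X_{\{v\in K:\,r\sim_vr'\}}$ given $X_{\pa(K)}$ is the same in regimes $r$ and $r'$.
\end{enumerate}
By Lemma~\ref{lem:statements}, they hold for $f$. Statement (a) gives
\[
q^r=\prod_Kf^r(x_K\mid x_{\pa(K)}).
\]
Regard the factors of $K$ as densities on the edges $e_r$. By (b), they agree on intersections for almost every $x_{\pa(K)}$. List the edges in an order that shows acyclicity. For each edge, take the conditional density of its new coordinates given its old ones, and multiply these. By induction along the list, the product is a joint density for the coordinates $(v,[r]_v)$ that has all the given marginals, and it is measurable in $x_{\pa(K)}$.

Generate a draw from this density as a measurable function of $x_{\pa(K)}$ and a uniform variable stored in a latent parent of $K$. Every $v\in K$ can compute the draw, and it outputs the coordinate $(v,[r]_v)$ in regime $r$. Hence $q\in\LL(\GG^*)\subseteq\cL(\GG)$. If $f$ is a histogram, then a table with one draw for each cell of $x_{\pa(K)}$ gives a finite realization, so $q\in\HH(\GG)$.

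\emph{Sufficiency in part 1.} Let $f=hq\in\NN(\DD)$. Then $h\in\FF(\DD)$ by Theorem~\ref{thm:product} and the last assertion of Lemma~\ref{lem:mobius}. We have just shown that $q\in\HH(\GG)$. By Theorem~\ref{thm:product}, $f\in\HH(\DD)$.

\emph{Sufficiency in part 2.} Assume (C3) as well, and let $f=hq\in\M(\DD)$. By \eqref{eq:loglinear}, the following statements hold throughout $\HH(\DD)$, and hence for $f$:
\begin{enumerate}[(a)]
\setcounter{enumi}{2}
\item $X_i\indep X_j\mid X_{A\setminus\{i,j\}}$ if $i,j\in A$ lie in no common $F_k$;
\item $h^r(x_i\mid x_{A\setminus\{i\}})=h^{r'}(x_i\mid x_{A\setminus\{i\}})$ if $r\approx_ir'$.
\end{enumerate}
If $C$ is not a clique, then (c) writes $\log h^r$ as a sum of two terms, each of which omits a variable of $C$. So $\theta_C=0$. If $C$ is a clique, $i\in C$ and $r\approx_ir'$, then (d) shows that $\log h^r-\log h^{r'}$ does not depend on $x_i$. So $\theta_C^r=\theta_C^{r'}$, and therefore $\theta_C\in W(C)=U(C)$ almost everywhere.

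Lemma~\ref{lem:mobius} now gives $h\in\FF(\DD)$. Since $q\in\cL(\GG)$, Theorem~\ref{thm:product} gives $f\in\cL(\DD)$. The reverse inclusion is part of \eqref{eq:inclusions}. \hfill$\square$

\end{document}
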